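\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Convergence Proof of a Primal-Dual Algorithm for
Nonlinear Compositional Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
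We give a short proof of the convergence rates of the single-loop primal-dual algorithm of Zhu, Liu, and Tran-Dinh for minimizing a convex composition $F(x)+H(g(x))$.
The rates are $\Oc(1/k)$ in general and $\Oc(1/k^2)$ when $F$ is strongly convex.
They hold for the primal residual, the dual residual, and the gap, on averages and on the last primal iterate.
We bound the ordinary Lagrange function by an affine function of the multiplier, chosen so that the bound has to be checked at only one point.
At that point it follows from the usual proximal-gradient inequality and one completed square.
A single lemma then covers all four variants of the algorithm, with a smaller constant in the last-iterate bounds.
We also correct a step-size condition and a constant in the original statements, and show by examples that both fail as printed.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper gives a short proof of the convergence rates obtained by Zhu, Liu, and Tran-Dinh \cite{ZLT} for the compositional convex problem
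\begin{equation}\label{eq:P}
\Pc^\star:=\min_{x\in\R^p}\big\{\Pc(x):=F(x)+H(g(x))\big\},\tag{P}
\end{equation}
whose data are as follows:
\begin{enumerate}
\item $F=f+h$, with $f$ smooth and convex, and $h$ proper, closed, and convex;
\item $H$ is proper, closed, and convex on $\R^n$, with conjugate $H^*$;
\item $g:\R^p\to\R^n$ is smooth, and $\ip{y,g(\cdot)}$ is convex for each $y\in\dom{H^*}$.
\end{enumerate}
In terms of the Lagrange function $\Lc(x,y):=F(x)+\ip{g(x),y}-H^*(y)$, we have $\Pc(x)=\sup_y\Lc(x,y)$, and the dual problem is
\begin{equation}\label{eq:D}
\Dc^\star:=\min_{y\in\R^n}\big\{\Dc(y):=-\inf_x\Lc(x,y)\big\}.\tag{D}
\end{equation}

The main result of \cite{ZLT} is that a single-loop method, scheme \eqref{eq:alg} below, solves \eqref{eq:P} and \eqref{eq:D} at the rate $\Oc(1/k)$, and at the rate $\Oc(1/k^2)$ if $F$ is strongly convex.
Theorems~6 and~8 there state this for the last primal iterate and an averaged dual iterate (\emph{semi-ergodic} rates).
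Theorems~3 and~4 state it for averages of both (\emph{ergodic} rates).%
\footnote{Numbering and corrections refer to the arXiv version of \cite{ZLT}. We make no claim about the text of the journal article \cite{ZLTj}.}

\paragraph{Limitation of the existing proof}
The argument in \cite{ZLT} takes seven lemmas. Its length has three sources.

$\diamond$~\textbf{A nonconvex potential.}
It introduces a slack variable $s$ and works with the augmented Lagrangian $F(x)+H(s)+\ip{y,g(x)-s}+\frac\rho2\norm{g(x)-s}^2$.
This function is nonconvex in $x$, so substitutes for the convexity and descent inequalities must be proved first, and their error terms must be tracked.

$\diamond$~\textbf{The momentum step.}
In the strongly convex case, the momentum coefficient is justified by expanding a quadratic form under two parameter conditions.

$\diamond$~\textbf{The return to the original problem.}
The slack variable has to be removed at the end, separately for each of the three criteria.

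\paragraph{Our approach}
We use only $\Lc$.
The residual $\Theta_k$ stored by the algorithm is a supergradient of the concave function $\Lc(x^k,\cdot)$ at $y^k$.
Hence an affine function of slope $\Theta_k$ lies above $\Lc(x^k,\cdot)$ as soon as it does so at $y^k$.
We prove such an affine bound by induction on $k$.
The induction step concerns only the multiplier $y^{k+1}$, and for this multiplier the primal update is an ordinary proximal-gradient step on the \emph{convex} function $\Lc(\cdot,y^{k+1})$.

\paragraph{Our contribution}
We obtain the following.
\begin{itemize}
\item[(a)] One estimate, Lemma~\ref{lm:key}, gives all four rates, without a slack variable, an augmented Lagrangian, or a smoothing of $H$.
The momentum step reduces to convexity of $\norm{\cdot}^2$, and the three criteria follow by taking suprema.
\item[(b)] In both last-iterate theorems, the factor $\frac1{1-\gamma}$ of \cite{ZLT} improves to $\frac1{2-\gamma}$, where $\gamma\in(0,1)$ is a parameter of the method. The value $\gamma=1$ becomes admissible.
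\item[(c)] We make two corrections. The bound on $\rho_0$ in \cite[Theorem~8]{ZLT} must depend on $\gamma$, and the constant $P_0$ in \cite[Theorem~4]{ZLT} must sometimes be reduced. Section~\ref{sec:examples} refutes the two printed statements. Theorems~3 and~6 of \cite{ZLT} need no change.
\end{itemize}
We do not revisit the by-product for cone constraints, \cite[Theorem~10]{ZLT}.

\paragraph{Comparison with the most related work}
The algorithm, its parameter rules, and its rates are due to \cite{ZLT}, which extends the bilinear method of \cite{TZ}.
We know of no other proof for nonlinear $g$. The closest analyses and the ideas we borrow are as follows.

Firstly, Sabach and Teboulle \cite{ST} simplified the last-iterate analysis of Lagrangian methods for linear constraints; see also \cite{ZSPY}.
Their argument starts from a descent inequality for the augmented Lagrangian, to be verified for each method, and uses linearity to expand the penalty along a convex combination.
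Secondly, for linear $g$ and $\gamma=1$, scheme \eqref{eq:alg} has the form of the smoothed gap reduction method \cite{TFC,TD}, with different parameter rules.
Our use of a fixed dual center follows that line of work, which goes back to \cite{Nes}.
The unified analysis in \cite{TD} needs estimates for the smoothed function and two parameter conditions like those of \cite{ZLT}. We need neither.
Thirdly, the proximal-gradient inequality and the test point $(1-\tau_k)x^k+\tau_kx$ are classical \cite{BT,Tseng}.
Such inequalities are routinely applied with the multiplier held fixed in ergodic analyses \cite{CP,HA}, and this is also done in \cite{He} for an implicit accelerated method.
Finally, two ingredients come from \cite{ZLT} itself.
The multiplier update is summed in closed form in its Appendix~D, where this serves only to bound the multipliers (see \cite{Mal} for a related elimination).
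Our induction bounding the multipliers in the ergodic case follows its Appendix~B.
All of these steps are proved below.

\paragraph{Paper outline}
Section~\ref{sec:background} fixes the setting.
Section~\ref{sec:alg} states the algorithm, the key lemma, and the rates.
Section~\ref{sec:examples} gives the two counterexamples.
The results of Section~\ref{sec:alg} are proved in Appendices~\ref{app:key}--\ref{app:semi}.
The last-iterate theorems need only Appendices~\ref{app:key} and~\ref{app:semi}.

\section{Background}\label{sec:background}
This section collects the standard facts and the assumptions, and reduces the three criteria to one inequality.

\subsection{Basic concepts}
For $\mu\ge0$, we call $\psi$ \emph{$\mu$-convex} if $\psi-\frac\mu2\norm{\cdot}^2$ is convex.
We write $\prox_\psi(u):=\arg\min_v\{\psi(v)+\frac12\norm{v-u}^2\}$.
We use the following textbook facts about a proper, closed, and convex function $\psi$; see \cite{BC}.
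\begin{itemize}
\item[(F1)] If $\psi$ is $\mu$-convex and $\Lambda$-smooth (that is, $\nabla\psi$ is $\Lambda$-Lipschitz), then
$\frac\mu2\norm{u-v}^2\le\psi(u)-\psi(v)-\ip{\nabla\psi(v),u-v}\le\frac\Lambda2\norm{u-v}^2$.
\item[(F2)] If $\psi$ is $\mu$-convex with minimizer $v$, then $\psi(v)\le\psi(u)-\frac\mu2\norm{u-v}^2$.
\item[(F3)] The map $\prox_\psi$ is nonexpansive, and $v=\prox_\psi(u)$ if and only if $u-v\in\partial\psi(v)$.
\item[(F4)] We have $\psi^{**}=\psi$. If $\psi$ is finite and $M$-Lipschitz on the whole space, then $\norm{v}\le M$ for all $v\in\dom{\psi^*}$.
\end{itemize}
We denote by $M_H,M_{F^*}\in[0,+\infty]$ Lipschitz constants of $H$ and $F^*$ in the sense of (F4), with the value $+\infty$ when there is none.

\subsection{Fundamental assumptions}
The following assumptions are those of \cite{ZLT}, and are in force throughout.

\begin{assumption}\label{as:1}
The function $\Lc$ has a saddle point $(x^\star,y^\star)\in\dom F\times\dom{H^*}$, that is,
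$\Lc(x^\star,y)\le\Lc(x^\star,y^\star)\le\Lc(x,y^\star)$ for all $(x,y)\in\dom F\times\dom{H^*}$.
\end{assumption}

\begin{assumption}\label{as:2}
The functions $f$, $h$, and $H$ are proper, closed, and convex, and $f$ is $L_f$-smooth on $\R^p$.
The map $g:\R^p\to\R^n$ is differentiable and $M_g$-Lipschitz.
For each $y\in\dom{H^*}$, the function $\ip{y,g(\cdot)}$ is convex and $L_g\norm y$-smooth.
\end{assumption}

We fix $\mu_f,\mu_h\ge0$ such that $f$ is $\mu_f$-convex and $h$ is $\mu_h$-convex, and put $\mu_F:=\mu_f+\mu_h$.
The choice $\mu_f=\mu_h=0$ is always allowed, and $\mu_f\le L_f$ by (F1).

\subsection{Optimality condition and gap function}
Assumption~\ref{as:1} gives $\Pc^\star=-\Dc^\star=\Lc(x^\star,y^\star)$ and $g(x^\star)\in\partial H^*(y^\star)$.
For sets $\Xc\subseteq\dom F$ and $\Yc\subseteq\dom{H^*}$ whose product contains a saddle point, the gap function is
\[
\Gc_{\Xc\times\Yc}(u,v):=\sup\{\Lc(u,y)-\Lc(x,v):x\in\Xc,\ y\in\Yc\}.
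\]

\begin{lemma}\label{lm:criteria}
Let $x^0\in\R^p$, $y^0\in\R^n$, and $\varepsilon,L_0,b>0$. Suppose that $(u,v)\in\dom F\times\dom{H^*}$ satisfies
\begin{equation}\label{eq:pointwise}
\Lc(u,y)-\Lc(x,v)\le\varepsilon\big[L_0\norm{x-x^0}^2+b\norm{y-y^0}^2\big]
\end{equation}
for all $(x,y)\in\dom F\times\dom{H^*}$. Then
\begin{equation}\label{eq:three}
\left\{\begin{aligned}
\Pc(u)-\Pc^\star&\le\varepsilon\big[L_0\norm{x^0-x^\star}^2+b(\norm{y^0}+M_H)^2\big],\\
\Dc(v)-\Dc^\star&\le\varepsilon\big[L_0(\norm{x^0}+M_{F^*})^2+b\norm{y^0-y^\star}^2\big],\\
\Gc_{\Xc\times\Yc}(u,v)&\le\varepsilon\sup_{x\in\Xc,\,y\in\Yc}\big[L_0\norm{x-x^0}^2+b\norm{y-y^0}^2\big].
\end{aligned}\right.
\end{equation}
\end{lemma}

\begin{proof}
For the first bound, set $x=x^\star$, use $\Lc(x^\star,v)\le\Pc^\star$, and take the supremum over $y\in\dom{H^*}$, where $\norm y\le M_H$.
For the second, set $y=y^\star$, use $\Lc(u,y^\star)\ge-\Dc^\star$, and take the supremum over $x\in\dom F$, where $\norm x\le M_{F^*}$.
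For the third, take the supremum over $\Xc\times\Yc$.
\end{proof}

\section{The Primal-Dual Algorithm and Its Convergence Guarantees}\label{sec:alg}
We recall the method, state the key estimate, and then give the rates under each parameter rule.

\subsection{The algorithm}
The parameters are $\gamma,\tau_k\in(0,1]$, $\rho_k,L_k>0$, and $\beta_{k+1}\ge0$, with $\tau_0=1$.
Given $x^0\in\dom F$ and any $y^0\in\R^n$, set $\hat x^0:=x^0$, $\tilde y^0:=\breve y^0:=y^0$, and $\Theta_0:=0$.
For $k\ge0$, compute
\begin{equation}\label{eq:alg}
\left\{\begin{aligned}
y^{k+1}&:=\prox_{\rho_kH^*}\big(\tilde y^k+\rho_kg(\hat x^k)\big),\\
x^{k+1}&:=\prox_{h/L_k}\big(\hat x^k-\tfrac1{L_k}[\nabla f(\hat x^k)+g'(\hat x^k)^\top y^{k+1}]\big),\\
\Theta_{k+1}&:=g(x^{k+1})-g(\hat x^k)+\tfrac1{\rho_k}(y^{k+1}-\tilde y^k),\\
\tilde y^{k+1}&:=\tilde y^k+(1-\gamma)\rho_k[\Theta_{k+1}-(1-\tau_k)\Theta_k],\\
\hat x^{k+1}&:=x^{k+1}+\beta_{k+1}(x^{k+1}-x^k),\\
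\breve y^{k+1}&:=(1-\tau_k)\breve y^k+\tau_ky^{k+1}.
\end{aligned}\right.
\end{equation}
This is \cite[Algorithm~1]{ZLT}, whose dual step-size has the form $\eta_k=(1-\gamma)\rho_k$ in all four variants.
For $k\ge1$, we have $x^k\in\dom F$ and $y^k,\breve y^k\in\dom{H^*}$.

\subsection{One-iteration analysis}
Put $\rho_{-1}:=0$ and $t_k:=1/\tau_k$. The affine function in our bound is
\[
\ell_k(y):=\ip{w^k,y-y^0}-\tfrac{2-\gamma}2\norm{w^k}^2,\qquad\text{where}\quad w^k:=\rho_{k-1}\Theta_k.
\]
On the primal side we meet the usual quantities of an accelerated gradient method:
\begin{gather*}
\hat z^k:=x^k+t_k(\hat x^k-x^k),\qquad z^{k+1}:=x^k+t_k(x^{k+1}-x^k),\\
r_k(x):=\tfrac{\rho_k\tau_k^2}2\big[(L_k-\mu_f)\norm{\hat z^k-x}^2-(L_k+\mu_h)\norm{z^{k+1}-x}^2-\mu_F(t_k-1)\norm{x^k-x}^2\big].
\end{gather*}
The next lemma, proved in Appendix~\ref{app:key}, says that iteration $k$ costs at most $r_k(x)$.

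\begin{lemma}\label{lm:key}
Let $K\ge1$, and suppose that for $0\le k<K$,
\[
\mathrm{(i)}\ \ \rho_{k-1}=(1-\tau_k)\rho_k,\qquad
\mathrm{(ii)}\ \ L_k\ge L_f+L_g\norm{y^{k+1}}+M_g^2\rho_k/\gamma.
\]
Then, for all $(x,y)\in\dom F\times\dom{H^*}$,
\begin{equation}\label{eq:key}
\rho_{K-1}\big[\Lc(x^K,y)-\Lc(x,\breve y^K)\big]\le\ell_K(y)+\sum_{k=0}^{K-1}r_k(x).
\end{equation}
\end{lemma}

\subsection{Ergodic convergence rates}
The ergodic variants restart \eqref{eq:alg} after every iteration, so they need Lemma~\ref{lm:key} only for $K=1$.
We treat the convex and strongly convex cases together. The proof is in Appendix~\ref{app:erg}.

\begin{theorem}\label{th:erg}
Let $D\ge\max\{\norm{x^0-x^\star},\norm{y^0-y^\star},\norm{y^\star}\}$ and
\[
C:=\max\{L_f+2M_g^2+2,\ L_gD(L_gD+4M_g+2)\}.
\]
Run \eqref{eq:alg} with $\gamma:=\frac12$, $\tau_k:=1$, $\beta_{k+1}:=0$, $\rho_k:=L_k/L_0$, and
\[
L_0:=L_f+C+2M_g^2,\qquad L_{k+1}:=\tfrac12\Big(\mu_f+\sqrt{\mu_f^2+4L_k(L_k+\mu_h)}\Big).
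\]
Let $\Sigma_k:=\sum_{j<k}\rho_j$ and $(\bar x^k,\bar y^k):=\Sigma_k^{-1}\sum_{j<k}\rho_j(x^{j+1},y^{j+1})$.
Then, for $k\ge1$, the three bounds \eqref{eq:three} hold at $(u,v)=(\bar x^k,\bar y^k)$ with
\[
b=2,\qquad \varepsilon=\frac1{2\Sigma_k}\le\frac1{2k+\bar Pk(k-1)},
\]
where $\bar P:=\min\{P_0,\frac{\mu_F}{2L_0}\}$ and $P_0:=\rho_1-\rho_0$. If $\mu_F>0$, then $\bar P>0$.
\end{theorem}

\begin{remark}
With $\mu_f=\mu_h=0$, the parameters are constant and this is \cite[Theorem~3]{ZLT}.
With $\mu_F>0$, the parameters and $P_0$ are those of \cite[Theorem~4]{ZLT}, which has $P_0$ in place of $\bar P$.
The two constants agree when $\mu_h\ge\mu_f$, by \eqref{eq:incr} below.
Otherwise the bound with $P_0$ can fail; see Subsection~\ref{ex:P0}.
\end{remark}

\subsection{Semi-ergodic convergence rates}
In this subsection we assume, as in \cite{ZLT}, that $L_gM_H<+\infty$.
If $g$ is affine, then $L_g=0$, and $M_H=+\infty$ is allowed with $L_gM_H:=0$.
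We fix $\gamma\in(0,1]$ and $\rho_0>0$, and use
\begin{equation}\label{eq:Lk}
L_k:=L_f+L_gM_H+M_g^2\rho_k/\gamma.
\end{equation}
The two theorems below are proved in Appendix~\ref{app:semi}.

\begin{theorem}[General convex case]\label{th:cvx}
Run \eqref{eq:alg} with \eqref{eq:Lk} and
\[
\tau_k:=\frac1{k+1},\qquad\rho_k:=\frac{\rho_0}{\tau_k},\qquad\beta_{k+1}:=\frac{(1-\tau_k)\tau_{k+1}}{\tau_k}.
\]
Then, for $k\ge1$, the three bounds \eqref{eq:three} hold at $(u,v)=(x^k,\breve y^k)$ with
\[
b=\frac1{(2-\gamma)\rho_0},\qquad\varepsilon=\frac1{2k}.
\]
\end{theorem}

\begin{theorem}[Strongly convex case]\label{th:scvx}
Suppose that $\mu_F>0$ and $M_g^2\rho_0\le\gamma\mu_F$. Run \eqref{eq:alg} with \eqref{eq:Lk}, $\rho_k:=\rho_0/\tau_k^2$, and
\[
\tau_{k+1}:=\frac{\tau_k}2\Big(\sqrt{\tau_k^2+4}-\tau_k\Big),\qquad
\beta_{k+1}:=\frac{(1-\tau_k)\tau_k(L_k+\mu_h)}{\tau_k^2(L_k+\mu_h)+\tau_{k+1}(L_{k+1}+\mu_h)}.
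\]
Then, for $k\ge1$, the three bounds \eqref{eq:three} hold at $(u,v)=(x^k,\breve y^k)$ with
\[
b=\frac1{(2-\gamma)\rho_0},\qquad\varepsilon=\frac2{(k+1)^2}.
\]
\end{theorem}

\begin{remark}
Theorems~6 and~8 of \cite{ZLT} have the same update rules and the same $\varepsilon$, with the larger constant $b=\frac1{(1-\gamma)\rho_0}$.
Theorem~8 there assumes $\rho_0\le\mu_F/(L_gM_H+M_g^2)$, which does not suffice for an $\Oc(1/k^2)$ rate; see Subsection~\ref{ex:rho}.
Our condition is exactly the one that the original proof uses. That proof \cite[Appendix~C]{ZLT} requires
\[
(L_{k-1}+\mu_h)(1-\tau_k)\tau_{k-1}^2+\mu_F(1-\tau_k)\tau_k\ge(L_k-\mu_f)\tau_k^2.
\]
Since $(1-\tau_k)\tau_{k-1}^2=\tau_k^2$, this says $\tau_k(L_k-L_{k-1})\le\mu_F$, which is $M_g^2\rho_0\le\gamma\mu_F$.
\end{remark}

\section{Two Counterexamples}\label{sec:examples}
This section justifies the two corrections and is not used in the proofs.
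In both examples, $p=n=1$, $L_g=0$, and $(0,0)$ is a saddle point.

\subsection{The step-size condition}\label{ex:rho}
Let $f=0$, $h(x)=\frac12x^2$, $g(x)=x$, and $H=0$, so that $L_f=0$ and $\mu_F=M_g=1$.
Use the updates of Theorem~\ref{th:scvx} with $x^0=1$, $y^0=0$, $\rho_0=1$, and $0<\gamma\le\frac3{16}$.
All hypotheses of \cite[Theorem~8]{ZLT} hold.
Here $y^k=0$, $L_k=t_k^2/\gamma$, and $x^{k+1}=(1-\frac1{L_k+1})\hat x^k$.

We claim that $x^{k+1}=(1-\delta_k)x^k$ with $0\le\delta_k\le\tau_k/4$.
For $k=0$, we have $\delta_0=\frac1{L_0+1}\le\gamma$.
Suppose that the claim holds for $k-1$.
Then $\hat x^k=(1-c_k)x^k$ with $c_k:=\beta_k\delta_{k-1}/(1-\delta_{k-1})$.
Identity \eqref{eq:beta} below holds for every $\rho_0$ and gives $0\le\beta_k\le\tau_k(t_{k-1}-1)$.
Since $\tau_k\le\tau_{k-1}$,
\[
0\le c_k\le\frac{\tau_k}4\cdot\frac{1-\tau_{k-1}}{1-\tau_{k-1}/4}\le\frac{\tau_k}4-\frac{3\tau_k^2}{16}.
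\]
Now $1-\delta_k=(1-c_k)(1-\frac1{L_k+1})$, so $0\le\delta_k\le c_k+\gamma\tau_k^2\le\tau_k/4$. This proves the claim.

Using $1-\tau/4\ge(1-\tau)^{1/4}$, $1-\tau_j=\tau_j^2/\tau_{j-1}^2$, and $\tau_{k-1}\ge1/k$ (see \eqref{eq:t}), we get
\[
x^k\ge\frac34\prod_{j=1}^{k-1}(1-\tau_j)^{1/4}=\frac34\sqrt{\tau_{k-1}},
\qquad\text{so}\qquad\Pc(x^k)-\Pc^\star\ge\frac9{32k}.
\]
Thus no $\Oc(1/k^2)$ bound holds.

\subsection{The ergodic constant}\label{ex:P0}
Let $f(x)=\frac12x^2$, $h=0$, $g=0$, and $H^*(y)=|y|$, with $\mu_f=L_f=1$ and $M_g=0$.
The parameters of Theorem~\ref{th:erg} then do not depend on the initial point.
We have $L_0=4$ and $P_0=(\sqrt{65}-7)/8>\frac18$, whereas $\rho_{k+1}-\rho_k\to\frac18$ by \eqref{eq:incr}.
Hence $\Sigma_k\sim k^2/16$.

Fix $k$ and start from $x^0=0$ and $y^0=\Sigma_k/2$.
Since $y^{j+1}\ge\tilde y^j-\rho_j$ and $\tilde y^{j+1}=\frac12(\tilde y^j+y^{j+1})$, induction gives $\tilde y^j\ge\frac12(\Sigma_k-\Sigma_j)$.
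Also $\sum_{j<k}\rho_j(\Sigma_k-\Sigma_j)\ge\frac12\Sigma_k^2$.
For $\Xc=\Yc=\{0\}$, it follows that
\[
\Gc_{\Xc\times\Yc}(\bar x^k,\bar y^k)\ge\bar y^k\ge\tfrac14\Sigma_k-\rho_{k-1}=(1-o(1))\tfrac14\Sigma_k.
\]
The upper bound in \cite[Theorem~4]{ZLT} is $\frac{2(y^0)^2}{2k+P_0k(k-1)}=\big(\frac1{8P_0}+o(1)\big)\frac14\Sigma_k$, which is smaller for large $k$.

\appendix

\section{One-Iteration Analysis: The Proof of Lemma~\ref{lm:key}}\label{app:key}
Fix $x\in\dom F$. On $\dom{H^*}$, define $G_0:=0$ and
\[
G_k(y):=\rho_{k-1}\big[\Lc(x^k,y)-\Lc(x,\breve y^k)\big]\qquad(k\ge1).
\]
Since $G_0=\ell_0=0$, the lemma follows by induction once we show, for $0\le k<K$ and $y\in\dom{H^*}$, that
\begin{equation}\label{eq:chain}
(G_{k+1}-\ell_{k+1})(y)\ \le\ (G_{k+1}-\ell_{k+1})(y^{k+1})\ \le\ (G_k-\ell_k)(y^{k+1})+r_k(x).
\end{equation}
Write $e:=\rho_k[g(x^{k+1})-g(\hat x^k)]$.

\medskip\noindent\textbf{Step 1: Reduction to one point.}
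By (F3) and lines 1 and 3 of \eqref{eq:alg}, we have $g(x^{k+1})-\Theta_{k+1}\in\partial H^*(y^{k+1})$.
Hence $y^{k+1}$ maximizes
\[
(G_{k+1}-\ell_{k+1})(y)=\rho_k\big[\ip{g(x^{k+1})-\Theta_{k+1},y}-H^*(y)\big]+\text{const}.
\]
This is the first inequality in \eqref{eq:chain}.

\medskip\noindent\textbf{Step 2: The change in $\ell_k$.}
By (i), line 4 of \eqref{eq:alg} reads $\tilde y^{k+1}-\tilde y^k=(1-\gamma)(w^{k+1}-w^k)$, so $\tilde y^k=y^0+(1-\gamma)w^k$.
Line 3 then becomes $y^{k+1}-y^0=w^{k+1}+(1-\gamma)w^k-e$.
With $d:=w^{k+1}-w^k$, we obtain
\begin{equation}\label{eq:dual}
\begin{aligned}
\ell_k(y^{k+1})-\ell_{k+1}(y^{k+1})
&=\big\langle d,\ \tfrac{2-\gamma}2(w^{k+1}+w^k)-(y^{k+1}-y^0)\big\rangle\\
&=\ip{d,e}-\tfrac\gamma2\norm d^2\ \le\ \tfrac1{2\gamma}\norm e^2.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 3: The change in $G_k$.}
Write $\psi:=\Lc(\cdot,y^{k+1})=\varphi+h$, where $\varphi$ is $\mu_f$-convex and $(L_f+L_g\norm{y^{k+1}})$-smooth.
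By line 2 of \eqref{eq:alg}, $x^{k+1}$ minimizes the $(L_k+\mu_h)$-convex function
\[
m(u):=\varphi(\hat x^k)+\ip{\nabla\varphi(\hat x^k),u-\hat x^k}+h(u)+\tfrac{L_k}2\norm{u-\hat x^k}^2.
\]
Apply (F1) and (ii) on the left, and (F2) and (F1) on the right, to get the proximal-gradient inequality
\[
\psi(x^{k+1})+\tfrac{M_g^2\rho_k}{2\gamma}\norm{x^{k+1}-\hat x^k}^2\le m(x^{k+1})
\le\psi(u)+\tfrac{L_k-\mu_f}2\norm{\hat x^k-u}^2-\tfrac{L_k+\mu_h}2\norm{x^{k+1}-u}^2.
\]
Take $u:=(1-\tau_k)x^k+\tau_kx$.
Then $\hat x^k-u=\tau_k(\hat z^k-x)$ and $x^{k+1}-u=\tau_k(z^{k+1}-x)$, and $\mu_F$-convexity gives
\[
\psi(u)\le(1-\tau_k)\psi(x^k)+\tau_k\psi(x)-\tfrac{\mu_F}2\tau_k^2(t_k-1)\norm{x^k-x}^2.
\]
Multiplying by $\rho_k$, and using (i) and $\norm e\le\rho_kM_g\norm{x^{k+1}-\hat x^k}$, we find
\[
\rho_k\psi(x^{k+1})+\tfrac1{2\gamma}\norm e^2\le\rho_{k-1}\psi(x^k)+\tau_k\rho_k\psi(x)+r_k(x).
\]
By concavity of $\Lc(x,\cdot)$, we have $\tau_k\rho_k\psi(x)\le\rho_k\Lc(x,\breve y^{k+1})-\rho_{k-1}\Lc(x,\breve y^k)$, where the last term is absent for $k=0$. Therefore
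\begin{equation}\label{eq:primal}
G_{k+1}(y^{k+1})-G_k(y^{k+1})\le r_k(x)-\tfrac1{2\gamma}\norm e^2.
\end{equation}
The sum of \eqref{eq:dual} and \eqref{eq:primal} is the second inequality in \eqref{eq:chain}. \qed

\section{Ergodic Convergence: The Proof of Theorem~\ref{th:erg}}\label{app:erg}
The update of $L_k$ gives $L_{k+1}\ge L_k$, so $\rho_k\ge1$. It also gives $\rho_{k+1}(L_{k+1}-\mu_f)=\rho_k(L_k+\mu_h)$.
Define
\[
E_k(x,y):=\tfrac12\rho_k(L_k-\mu_f)\norm{x^k-x}^2+\norm{\tilde y^k-y}^2.
\]

\medskip\noindent\textbf{Step 1: One iteration.}
Suppose that
\begin{equation}\label{eq:mult}
L_g\norm{y^{k+1}}\le\rho_kC.
\end{equation}
Then $L_k=\rho_kL_0$ satisfies (ii).
Iteration $k$ coincides with the first iteration of a run started at $(x^k,\tilde y^k)$ with parameters $\rho_k$ and $L_k$.
Apply Lemma~\ref{lm:key} to that run with $K=1$.
Its affine function has slope $w=2(\tilde y^{k+1}-\tilde y^k)$ and equals
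\[
\ip{w,y-\tilde y^k}-\tfrac34\norm w^2=\norm{\tilde y^k-y}^2-\norm{\tilde y^{k+1}-y}^2-\tfrac12\norm w^2.
\]
Hence \eqref{eq:key} gives
\begin{equation}\label{eq:ergstep}
\rho_k\big[\Lc(x^{k+1},y)-\Lc(x,y^{k+1})\big]\le E_k(x,y)-E_{k+1}(x,y).
\end{equation}

\medskip\noindent\textbf{Step 2: Bounding the multipliers.}
We prove \eqref{eq:mult} by induction. Suppose that it holds for all indices below $k$.
The left side of \eqref{eq:ergstep} is nonnegative at $(x^\star,y^\star)$, and $L_0\le2C-2$. Thus
\[
E_k(x^\star,y^\star)\le E_0(x^\star,y^\star)\le(\tfrac12L_0+1)D^2\le CD^2.
\]
Since $\rho_k(L_k-\mu_f)\ge C$, we get $\norm{x^k-x^\star}\le2D$ and $\norm{\tilde y^k-y^\star}\le\sqrt CD$.
By (F3), $y^\star=\prox_{\rho_kH^*}(y^\star+\rho_kg(x^\star))$, and so
\[
\norm{y^{k+1}}\le\norm{y^\star}+\norm{\tilde y^k-y^\star}+\rho_kM_g\norm{x^k-x^\star}\le\rho_kD(1+\sqrt C+2M_g).
\]
With $a:=L_gD$, we have $a(1+\sqrt C+2M_g)\le\frac12C+\frac12a(a+4M_g+2)\le C$. This proves \eqref{eq:mult}.

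\medskip\noindent\textbf{Step 3: Summation.}
Summing \eqref{eq:ergstep} and applying Jensen's inequality gives
$\Sigma_k[\Lc(\bar x^k,y)-\Lc(x,\bar y^k)]\le E_0(x,y)$.
So Lemma~\ref{lm:criteria} applies with $b=2$ and $\varepsilon=1/(2\Sigma_k)$.
Finally, with $\sigma_k:=2L_k+\mu_h$, the update of $L_k$ can be written as
\begin{equation}\label{eq:incr}
2L_0(\rho_{k+1}-\rho_k)=\mu_F+\frac{\mu_f^2-\mu_h^2}{\sigma_k+\sqrt{\sigma_k^2+\mu_f^2-\mu_h^2}}.
\end{equation}
As $\sigma_k$ is nondecreasing, $\rho_{k+1}-\rho_k$ lies between $P_0$ and $\frac{\mu_F}{2L_0}$.
Hence $\rho_k\ge1+\bar Pk$ and $2\Sigma_k\ge2k+\bar Pk(k-1)$.
If $\mu_F>0$, then $L_1>L_0$, so $\bar P>0$. \qed

\section{Semi-Ergodic Convergence}\label{app:semi}
By (F4), the rule \eqref{eq:Lk} satisfies (ii). Completing the square gives $\ell_k(y)\le\frac1{2(2-\gamma)}\norm{y-y^0}^2$.
It therefore suffices to check (i) and
\begin{equation}\label{eq:sum}
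\sum_{j=0}^{k-1}r_j(x)\le\tfrac12\rho_0L_0\norm{x^0-x}^2.
\end{equation}
Indeed, Lemma~\ref{lm:key} then gives \eqref{eq:pointwise} at $(x^k,\breve y^k)$ with $b=\frac1{(2-\gamma)\rho_0}$ and $\varepsilon=\frac{\rho_0}{2\rho_{k-1}}$, and Lemma~\ref{lm:criteria} gives \eqref{eq:three}.
Note that $\hat z^0=x^0$ and, for $k\ge1$,
\begin{equation}\label{eq:z}
\hat z^k-x^k=t_k\beta_k(x^k-x^{k-1}),\qquad z^k-x^k=(t_{k-1}-1)(x^k-x^{k-1}).
\end{equation}

\subsection{The proof of Theorem~\ref{th:cvx}}
Since $\rho_k=(k+1)\rho_0$, condition (i) holds and $\varepsilon=\frac1{2k}$.
Since $t_k\beta_k=t_{k-1}-1$, \eqref{eq:z} gives $z^k=\hat z^k$.
Taking $\mu_f=\mu_h=0$, we have
\[
r_k(x)=\tfrac12\rho_0\tau_kL_k\big[\norm{\hat z^k-x}^2-\norm{\hat z^{k+1}-x}^2\big].
\]
The factor $\tau_kL_k=\tau_k(L_f+L_gM_H)+M_g^2\rho_0/\gamma$ is nonincreasing, so summation gives \eqref{eq:sum}. \qed

\subsection{The proof of Theorem~\ref{th:scvx}}
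The update of $\tau_k$ means $t_k^2-t_k=t_{k-1}^2$.
Hence $t_k=\frac12+(t_{k-1}^2+\frac14)^{1/2}$ lies between $t_{k-1}+\frac12$ and $t_{k-1}+1$, and
\begin{equation}\label{eq:t}
\tau_k^2=(1-\tau_k)\tau_{k-1}^2,\qquad\tfrac{k+1}2\le t_{k-1}\le k\qquad(k\ge1).
\end{equation}
Thus (i) holds and $\varepsilon=\frac12\tau_{k-1}^2\le\frac2{(k+1)^2}$.

Put $A_k:=L_k+\mu_h$ and $\nu:=M_g^2\rho_0/\gamma$, and let $k\ge1$.
Then $A_k-A_{k-1}=\nu t_k$, that is, $A_k-\nu=A_{k-1}+\nu(t_k-1)$. The momentum coefficient becomes
\begin{equation}\label{eq:beta}
\beta_k=\frac{(t_{k-1}-1)A_{k-1}}{A_{k-1}+(t_k-1)A_k}=\frac{t_{k-1}-1}{t_k}\cdot\frac{A_{k-1}}{A_{k-1}+\nu(t_k-1)}.
\end{equation}
By \eqref{eq:z}, $\hat z^k$ is therefore the weighted average of $z^k$ and $x^k$ with weights $A_{k-1}$ and $\nu(t_k-1)$.
Convexity of $\norm{\cdot}^2$ gives
\[
(A_k-\nu)\norm{\hat z^k-x}^2\le A_{k-1}\norm{z^k-x}^2+\nu(t_k-1)\norm{x^k-x}^2.
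\]
By hypothesis $\nu\le\mu_F$, and so $L_k-\mu_f=A_k-\mu_F\le A_k-\nu$. It follows that
\[
r_k(x)\le\tfrac12\rho_0\big[A_{k-1}\norm{z^k-x}^2-A_k\norm{z^{k+1}-x}^2\big].
\]
Adding these bounds to $r_0(x)\le\frac12\rho_0[L_0\norm{x^0-x}^2-A_0\norm{z^1-x}^2]$ gives \eqref{eq:sum}. \qed

\end{document}
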